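# The Price of Continuity: An Order-Optimal Trade-Off for Sparse Estimators in Large-Scale Regression and Network AutoRegressive Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse estimators of large networks are expected to select few variables, to remain accurate for large effects, and to react continuously to the data. We determine when these requirements are compatible without conditions on the regressors. Consider a Gaussian regression with $d$ candidates, at most $k$ of them active. We ask for $L$-Lipschitz fitted values, at most $K$ selected variables, and a squared error of at most $B\sigma^2k\log d$. Let $L\ge2$, let $B$ exceed an absolute constant, and let $(K/k)\log(Bk\log d)$ be at most a small multiple of $\log d$. Then, up to absolute constants, a possibly randomized estimator with these properties exists for every design if and only if $L\cdot(K/k)\cdot\log B\ge k\log d$. The lower bound covers all estimators and already holds in a network autoregression with one lag. The upper bound comes from a convex program of exponential size that uses the value of $k$. It extends to stationary Gaussian network autoregressions with sufficiently long samples, where continuity refers to the responses with the regressors held fixed.

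**Keywords:** High Dimensions, Variable Selection, Stability, Oracle Property, Network Analysis

**JEL classification:** C13, C32, C52, C55

## 1 Introduction

Analysts who study interconnected markets want a short list of the series that drive a given price. They also want the fitted effects to be accurate, and they do not want a minor revision of the data to overturn the fit. These aims are hardest to reconcile when the candidate series move together, as the prices of one asset on many exchanges do.

Vector autoregressions are the usual framework, and in high dimensions they are estimated under sparsity (Basu and Michailidis, 2015; Nicholson et al., 2017). Fan and Li (2001) formulated three properties by which such estimators are judged: unbiasedness for large effects, sparsity and continuity. The last addresses the instability of subset selection described by Breiman (1996). Trimborn et al. (2020) adopt these properties as the goal of TriSNAR, an estimator for Network AutoRegressive (NAR) models with sparse lags, groups and individual effects. Their asymptotics keep the dimension fixed, and their thresholding rule can jump at the lag and group thresholds. It is therefore natural to ask whether any estimator can have all three properties in a large system with strongly correlated regressors.

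A number of earlier results bear on this question. Under sparse eigenvalue conditions, concave penalties such as the MCP give sparse and nearly unbiased estimates (Zhang, 2010). Without such conditions, best subset selection still has squared prediction error of order $\sigma^2k\log d$ (Raskutti et al., 2011), but it is discontinuous. Lower bounds are known for coordinate-separable penalties (Zhang et al., 2017), for the Lasso and other convex estimators in terms of compatibility constants (Bellec, 2018), and for the preconditioned Lasso (Kelner et al., 2021). Zhang et al. (2014) treat polynomial-time methods with sparse output under a complexity assumption. Leeb and Pötscher (2008) show that consistent selection has a cost in maximal risk. Closest in spirit is Xu et al. (2012), who show that an algorithm which discards redundant features cannot be uniformly stable under the removal of an observation. Their notions of sparsity and stability differ from ours, and their result gives no exchange rate between the properties.

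We determine this exchange rate. Let $L$ be the Lipschitz constant of the fitted values, $K$ the number of selected variables, and $B$ the factor by which the squared error exceeds $\sigma^2k\log d$. For Gaussian errors and the least favorable design, the boundary of the attainable region is

$$L\cdot\frac Kk\cdot\log B\;\asymp\;k\log d. \tag{1}$$

This holds for $L\ge 2$, for $B$ above an absolute constant, and in the range $(K/k)\log(Bk\log d)\le c\log d$. For bounded $K/k$ and $B$, the range allows $k$ to be a small power of $d$. In that case, an estimator with the accuracy of best subset selection and $O(k)$ selected variables needs a Lipschitz constant of order $k\log d$. If $L$ is bounded instead, as it is for every convex penalty with fixed tuning, then selecting $O(k)$ variables inflates the error by a power of $d$.

Both halves of (1) come from the Jacobian of the fit. For the upper bound we use a version of Q-aggregation (Rigollet, 2012; Dai et al., 2012), and show that each additional model in the average consumes $L$ degrees of freedom. For the lower bound we subtract a small multiple of the fit from the data. This map is injective. It nearly preserves volume where the fit is sparse, yet it moves points towards the origin where the fit is accurate. Hence the two events rarely occur together.

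Section 2 presents the framework, the estimator and its randomized version. Section 3 gives the lower bound and the trade-off. Section 4 applies the results to NAR models, and Section 5 concludes. All proofs are in the Appendix.

## 2 Continuous Sparse Estimation for Large-Scale Models

A single equation of an NAR model, observed over $T$ periods, has the form

$$y=X\beta+\xi,\qquad \xi\sim N(0,\sigma^2I_T),\qquad \|\beta\|_0\le k, \tag{2}$$

where $X$ has $d\ge3$ columns and $1\le k<d$. We treat $X$ as fixed until Section 4. The values of $k$ and $\sigma$ are known. Write $\mu=X\beta$, let $V_S$ be the span of the columns in $S$, and put

$$H=k\log d .$$

An estimator is a measurable function $\widehat\beta$ of $X$, $y$ and an independent random seed.

**Definition 1** *An estimator has the three properties at level $(L,K,B)$ if the first condition below holds, and if for every $k$-sparse $\beta$ the other two hold jointly with probability at least $1/2$.*

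1. *Continuity: for each $X$ and each seed, $y\mapsto X\widehat\beta$ is $L$-Lipschitz.*
2. *Sparsity: $\|\widehat\beta\|_0\le K$.*
3. *Accuracy: $\|X(\widehat\beta-\beta)\|^2\le B\sigma^2H$.*

Accuracy is required however large $\beta$ is, so it is a weak form of unbiasedness for large effects. Using the weak form strengthens the lower bound. Theorem 1 also provides the exact oracle property.

### 2.1 Estimator and Finite-Sample Properties

The construction works for any subspaces $V_1,\dots,V_M$ of $\mathbb R^T$ of dimension at most $D$, with orthogonal projections $P_m$. For (2) we use the *subset family* $\{V_S:|S|=k\}$, for which $D=k$ and $\log M\le H$.

Fix $L\ge2$, and put $\alpha=1/L$ and $\gamma=1-\alpha$. Given costs $c_m\in\mathbb R$, minimize

$$\frac\alpha2\Big\|y-\sum_m\pi_mu_m\Big\|^2+\sum_m\pi_m\Big(\frac\gamma2\|y-u_m\|^2+c_m\Big) \tag{3}$$

over probability vectors $\pi$ and points $u_m\in V_m$. The fit is $\widehat u(y)=\sum_m\pi_mu_m$. We take a minimizer with the fewest positive weights and denote their number by $N(y)$. The problem is semialgebraic, so this choice can be made measurably. For the subset family, averaging the coefficient vectors of the $u_m$ gives $\widehat\beta$ with $X\widehat\beta=\widehat u$ and $\|\widehat\beta\|_0\le kN$.

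Criterion (3) is the Q-aggregation criterion, with each candidate free to move within its model. It is also least squares penalized by a quadratic envelope (Carlsson, 2019) of the model costs. What we add is control of $N$, in the spirit of the link between degrees of freedom and model size for the Lasso (Zou et al., 2007).

**Lemma 1** *The minimum in (3) is attained. The fit $\widehat u$ is unique and $L$-Lipschitz, and wherever it is differentiable,*

$$L\,(N(y)-1)\le\operatorname{div}\widehat u(y).$$

**Theorem 1** *In model (2), with any design, use the subset family, zero costs and $L\ge2$.*

1. *$\mathrm E\|X(\widehat\beta-\beta)\|^2\le112\,\sigma^2H$.*
2. *$\mathrm E\|\widehat\beta\|_0\le k(1+28H/L)$. With probability at least $1-28H/L$, the fit is an unpenalized least squares fit on $k$ columns.*
3. *Suppose $\beta$ has support $S^*$ of size $k$, and $\operatorname{dist}^2(\mu,V_S)\ge576\,\sigma^2|S\setminus S^*|\log d$ for all $|S|=k$. Then, with probability at least $1-2d^{-2}$, $\widehat\beta$ is the least squares estimator on $S^*$.*

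The condition in part 3 is the usual separation condition for subset selection (Shen et al., 2012). Under it, the three properties do not conflict. Parts 1 and 2 need no separation.

### 2.2 Algorithm

When a larger error is acceptable, fewer models have to be averaged. We achieve this by running (3) at a random resolution. Random costs and telescoping over scales are ideas from the theory of metric partitions (Fakcharoenphol et al., 2004; Lee and Naor, 2005; Miller et al., 2013).

**Algorithm 1**

Input: $y$, $L\ge2$, a scale $\sigma>0$ and an integer $J\ge1$.

1. Draw independently $j$ uniform on $\{0,\dots,J-1\}$, $\zeta\sim N(0,I_T)$, and standard Gumbel variables $g_1,\dots,g_M$ centered to have mean zero.
2. Put $\tau_j^2=16^j\sigma^2$ and $c_m=-32\tau_j^2g_m$.
3. Solve (3) with $y+\tau_j\zeta$ in place of $y$.

For each seed the output is $L$-Lipschitz in $y$. The errors enter its analysis only through

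$$\omega=\max_m\|P_{V_m+\mathbb R\mu}\,\xi\|^2 .$$

**Theorem 2** *Let $y=\mu+\xi$, where $\mu$ lies in one of the $V_m$ and $\xi$ is any fixed vector. Put $R=12D+(5\omega/\sigma^2+32\log M)/J$. With expectations over the seed, Algorithm 1 satisfies*

$$\mathrm E\,N\le1+R/L,\qquad \mathrm E\|\widehat u-\mu\|^2\le16^J\sigma^2R .$$

## 3 Limits of Continuous Sparse Estimation

We now show that no estimator improves on this trade-off by more than constants, in the range (4) below.

**Theorem 3** *There are absolute constants $c_0,C_0>0$ with the following property. Let $B\ge2$ and $T\ge H$, and let $K$ be an integer with*

$$k\le K,\qquad K\log(BH)\le c_0H. \tag{4}$$

*Then there is a $T\times d$ design such that, for every $L\ge1$ and every estimator with $L$-Lipschitz fitted values, some $k$-sparse $\beta$ satisfies*

$$P\Big(\|\widehat\beta\|_0\le K,\ \|X(\widehat\beta-\beta)\|^2\le B\sigma^2H\Big)\le C_0\exp\Big(\frac{C_0K}{k}-\frac{H}{C_0L\log B}\Big). \tag{5}$$

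The design has a factor structure with Gaussian loadings. There are $2K$ strong factors, and the number of weaker factors is of order $H/\log B$. The span of any $K$ columns has only $O(K/k)$ directions in which the strong factors nearly cancel. A sparse Lipschitz fit can follow the weaker factors only along these few directions.

Combining Theorems 2 and 3 gives the main result.

**Theorem 4** *There are absolute constants $c,C>0$ such that the following holds in model (2), for every integer $K\ge k$.*

1. *If $L\ge2$, $C\le B\le d$ and $L\,(K/k)\log B\ge CH$, then on every design Algorithm 1, with a suitable $J$, has the three properties at level $(L,K,B)$.*
2. *If $L\ge1$, $B\ge2$, $K\log(BH)\le cH$ and $L\,(K/k)\log B\le cH$, then for each $T\ge H$ there is a design on which no estimator has them.*

**Corollary 1** *Let $K=ak$ with $a\ge1$. Assume $T\ge H\ge2$ and $a\log H\le(c/2)\log d$. There is a design on which every estimator with $k$-Lipschitz fitted values fails as follows. For some $k$-sparse $\beta$, with probability above $1/2$, it selects more than $K$ variables or has squared error above $d^{\,c/(2a)}\sigma^2H$.*

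This is part 2 of Theorem 4 with $L=k$ and $B=d^{\,c/(2a)}$. Least squares with a convex penalty has $1$-Lipschitz fitted values, by monotonicity of the subdifferential. The corollary therefore covers every convex penalty, including those chosen with knowledge of $X$, provided the penalty and its tuning do not depend on $y$.

## 4 Application to Network AutoRegressive Models

Let $Y_t=\sum_{l=1}^pA_lY_{t-l}+\epsilon_t$ be stationary and causal, with i.i.d. centered Gaussian innovations. Fix one equation, with innovation variance $\sigma^2$. Let $x_t\in\mathbb R^d$ collect its candidate lagged variables, including all active ones. This gives (2), where $X$ has rows $x_t^\top$ and may depend on past errors.

Let $\kappa$ be the smallest number such that, for every $v$, the covariance matrix of $(v^\top x_t)_{t\le T}$ has operator norm at most $\kappa\operatorname{Var}(v^\top x_1)$. It measures serial dependence only and is invariant under invertible linear transformations of $x_t$. Probabilities in Definition 1 now include the randomness of $X$.

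**Theorem 5** *For suitable absolute constants, the following holds.*

1. *If $T\ge C\kappa H$, then part 1 of Theorem 4 holds for every such equation with at most $k$ active coefficients.*
2. *Consider the model with one lag and nodes $0,\dots,d$ given by*
$$Y_{t,0}=\sum_{i=1}^d\beta_iY_{t-1,i}+\epsilon_{t,0},\qquad Y_{t,i}=\epsilon_{t,i}\quad(i\ge1),$$
*with innovation covariance $\operatorname{diag}(\sigma^2,\Sigma)$ and $x_t=(Y_{t-1,i})_{i\ge1}$. Under the conditions of Theorem 3 there is a positive definite $\Sigma$ for which its conclusion holds. Part 2 of Theorem 4 and Corollary 1 carry over in the same way.*

In part 2 we have $\kappa=1$, so slow mixing plays no role. The conclusion applies to any estimator whose fitted network effect $X\widehat\beta$ is Lipschitz in the series of node $0$. In part 1, continuity concerns the responses with the regressors held fixed. We do not claim Lipschitz dependence on the regressors.

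Theorem 2 also accommodates the three layers of Trimborn et al. (2020). Stack the equations of a network with $d_0$ nodes, and let the models be the patterns with $\ell$ lags, $g$ groups and $k$ individual effects. Then

$$D\le k,\qquad M\le\binom p\ell\binom{\ell(d_0+1)}g\binom{gd_0}k .$$

If the true pattern is in this family, the numbers of selected lags, groups and individual effects are, in expectation over the seed, at most $1+R/L$ times $\ell$, $g$ and $k$. Our matching lower bound concerns a single equation.

## 5 Conclusion

We have shown that continuity, sparsity and accuracy compete when the regressors are strongly correlated. For Gaussian errors and in the range (4), the trade-off on the least favorable design is given by (1) up to constants. Part of the instability of subset selection is thus shared by every method that is comparably sparse and accurate.

The constants are not optimized, and program (3) involves all candidate models, so it serves as a benchmark rather than a fast procedure. The trade-off outside (4) remains open. For example, take $L=2$, $B$ a large constant and $k$ at most a small power of $d$. Our bounds then place the necessary number of variables between the orders $H/\log H$ and $kH$.

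## I Proof Appendix

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_*$ for the sum of singular values. We use the bound $P(\chi^2_n>2n+3x)\le e^{-x}$ (Laurent and Massart, 2000). We also use the identity $\mathrm E\langle\zeta,f(\zeta)\rangle=\mathrm E\operatorname{div}f(\zeta)$ for standard normal $\zeta$ and Lipschitz $f$ (Stein, 1981).

### I.1 Proof of Lemma 1

Let $f_m(u)=\gamma\|u\|^2/2+c_m$ on $V_m$ and $f_m=\infty$ elsewhere. Define

$$h(u)=\inf\Big\{\sum_m\pi_mf_m(u_m):\ \sum_m\pi_mu_m=u\Big\}.$$

The $f_m$ are finitely many closed convex functions whose conjugates are finite everywhere. Hence $h$ is closed and convex, and the infimum is attained where it is finite (Rockafellar, 1970, Theorem 16.5).

Up to a constant, (3) is the minimization of $\alpha\|u\|^2/2+h(u)-\langle y,u\rangle$. This function is strongly convex, and its unique minimizer is characterized by

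$$w:=y-\alpha\widehat u\in\partial h(\widehat u). \tag{6}$$

Monotonicity of $\partial h$ gives $\langle y-y',\widehat u-\widehat u'\rangle\ge\alpha\|\widehat u-\widehat u'\|^2$. So $\widehat u$ is monotone and $L$-Lipschitz.

The $N$ points $u_m$ with positive weight are affinely independent. Otherwise we could move $\pi$ in both directions along an affine dependence without changing $\widehat u$. The objective is linear along this line and minimal at an interior point, hence constant. Moving until a weight vanishes would contradict the minimality of $N$.

By (6), $\widehat u$ minimizes $h-\langle w,\cdot\rangle$. The minimum value equals $\sum_m\pi_m\{f_m(u_m)-\langle w,u_m\rangle\}$. Each term in braces is at least this value, since $f_m\ge h$. Thus every term with $\pi_m>0$ equals it, and every convex combination of these $u_m$ minimizes $h-\langle w,\cdot\rangle$.

Let $v$ lie in the $(N-1)$-dimensional span of their differences. For small $|t|$ we get $w\in\partial h(\widehat u+tv)$, so (6) yields $\widehat u(y+\alpha tv)=\widehat u(y)+tv$. The Jacobian therefore equals $L$ times the identity on this subspace. Its quadratic form is nonnegative by monotonicity, so its trace is at least $L(N-1)$. ∎

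### I.2 Proof of Theorem 1

We begin with inequalities that hold for any family and any costs. Let $\Psi(e)$ be $\|e\|^2/2$ minus the minimum of (3) at the input $\mu+e$. With $u=\sum_m\pi_mu_m$,

$$\Psi(e)=\max_{\pi,(u_m)}\Big\{\langle e,u-\mu\rangle-\frac\alpha2\|u-\mu\|^2-\sum_m\pi_m\Big(\frac\gamma2\|u_m-\mu\|^2+c_m\Big)\Big\}.$$

Thus $\Psi$ is convex. At the optimum put $U=\sum_m\pi_m\|u_m-\mu\|^2$, so that $\|\widehat u-\mu\|^2\le U$. Restricting to a single model gives a lower bound, and $\gamma\ge1/2$ gives an upper bound:

$$\max_{m,\,v\in V_m}\Big\{\langle e,v-\mu\rangle-\frac{\|v-\mu\|^2}2-c_m\Big\}\le\Psi(e)\le\langle e,\widehat u-\mu\rangle-\frac U4-\sum_m\pi_mc_m. \tag{7}$$

By the definition of $\omega$,

$$|\langle\xi,v-\mu\rangle|\le\sqrt\omega\,\|v-\mu\|\qquad\text{for all }m\text{ and }v\in V_m. \tag{8}$$

*Parts 1 and 2.* With zero costs, (7) at $v=\mu$ and (8) give $U/4\le\langle\xi,\widehat u-\mu\rangle\le\sqrt{\omega U}$. Hence $U\le16\omega$ and $\langle\xi,\widehat u-\mu\rangle\le4\omega$. Moreover,

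$$\mathrm E\exp\{\omega/(4\sigma^2)\}\le M\,2^{(k+1)/2}\le e^{7H/4}, \tag{9}$$

so $\mathrm E\omega\le7\sigma^2H$. This proves part 1.

Stein's identity gives $\mathrm E\operatorname{div}\widehat u\le28H$, and Lemma 1 gives $\mathrm E(N-1)\le28H/L$. If $N=1$, then (3) reduces to least squares on the selected model. Part 2 follows from Markov's inequality.

*Part 3.* Let $P_*$ project on $V_{S^*}$. Put $z=P_*y+(y-P_*y)/\gamma$ and $w=\gamma z=y-\alpha P_*y$. The minimum of $f_S-\langle w,\cdot\rangle$ is $-\gamma\|P_Sz\|^2/2$, attained at $P_Sz$.

Suppose $S^*$ is the unique maximizer of $\|P_Sz\|$. Then $P_*z=P_*y$ minimizes $h-\langle w,\cdot\rangle$, so $\widehat u=P_*y$ by (6). By the proof of Lemma 1, only $S^*$ has positive weight. The separation condition forces the columns in $S^*$ to be linearly independent, so $\widehat\beta$ is least squares on $S^*$.

It remains to bound the probability of this event. Write $z=\mu+\xi'$, where $\xi'$ is centered Gaussian with covariance at most $4\sigma^2I$. Fix $S$ with $|S\setminus S^*|=i\ge1$, and put $r_S=\|(I-P_S)\mu\|$. Let $\eta$ be the norm of the projection of $\xi'$ on the span of $(I-P_S)\mu$ and $(V_S+V_{S^*})\ominus V_{S^*}$. This span has dimension at most $i+1$, and

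$$\|P_*z\|^2-\|P_Sz\|^2=r_S^2+2\langle\xi',(I-P_S)\mu\rangle+\|P_*\xi'\|^2-\|P_S\xi'\|^2\ge r_S^2-2r_S\eta-\eta^2 .$$

With probability at least $1-d^{-4i}$ we have $\eta^2\le64\sigma^2i\log d\le r_S^2/9$, and the right-hand side is then positive. There are at most $d^{2i}$ such sets $S$. Summing over $i$ completes the proof. ∎

### I.3 Proof of Theorem 2

Fix $j$, and write $\tau=\tau_j$, $\lambda=32\tau^2$ and $e=\xi+\tau\zeta$. Put

$$r_m=\operatorname{dist}(\mu,V_m),\qquad Z(\lambda)=\sum_m e^{-r_m^2/\lambda}.$$

Since some $r_m$ is zero, $1\le Z(\lambda)\le M$. We use the Gumbel identity $\mathrm E\max_m(x_m+\lambda g_m)=\lambda\log\sum_me^{x_m/\lambda}$.

By Jensen's inequality, $\mathrm E_\zeta\Psi(e)\ge\Psi(\xi)$. Taking $v=P_m\mu$ in (7) and using (8), we get $\Psi(\xi)\ge-\omega/2+\max_m(-r_m^2+\lambda g_m)$. Therefore

$$\mathrm E\Psi(e)\ge-\omega/2+\lambda\log Z(\lambda). \tag{10}$$

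Next, (8) implies $\langle\xi,v-\mu\rangle\le4\omega+\|v-\mu\|^2/16$. The upper bound in (7) then gives

$$\Psi(e)+\tau\langle\zeta,\widehat u-\mu\rangle+\frac U{16}\le4\omega+\max_m(x_m+\lambda g_m), \tag{11}$$

where

$$x_m=\max_{v\in V_m}\Big\{2\tau\langle\zeta,v-\mu\rangle-\frac{\|v-\mu\|^2}8\Big\}=8\tau^2\|P_m\zeta\|^2-2\tau\langle\zeta,\mu-P_m\mu\rangle-\frac{r_m^2}8 .$$

The two random terms are independent, so $\mathrm Ee^{x_m/\lambda}\le2^{D/2}e^{-r_m^2/(16\lambda)}$. By the Gumbel identity and Jensen's inequality, the maximum in (11) has expectation at most $\lambda\log\{2^{D/2}Z(16\lambda)\}$.

Take expectations in (11), subtract (10), apply Stein's identity to $\zeta$ and divide by $\tau^2$. Conditionally on $j$, this yields

$$\mathrm E\operatorname{div}\widehat u+\frac{\mathrm EU}{16\tau_j^2}\le\frac{4.5\,\omega}{16^j\sigma^2}+12D+32\log\frac{Z(32\tau_{j+1}^2)}{Z(32\tau_j^2)} .$$

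The logarithms telescope, so the average of the right-hand side over $j$ is at most $R$. Both terms on the left are nonnegative. Lemma 1 and $16\tau_j^2\le16^J\sigma^2$ give the two claims. ∎

### I.4 Proof of Theorem 3

The geometric step is the following lemma.

**Lemma 2** *Let $f:\mathbb R^n\to\mathbb R^n$ be $L'$-Lipschitz, with $L'\ge1$, and let $\nu\ge0$. Let $E$ be a Borel set on which $\|f(a)-a\|\le\sqrt n/4$ and, almost everywhere, $\|\nabla f(a)\|_*\le L'\nu$. Then the standard Gaussian measure of $E$ is at most $2\exp\{\nu-n/(32L')\}$.*

*Proof.* Put $t=1/(2L')$ and $\psi(a)=a-tf(a)$. The map $\psi$ is injective, because $tf$ is $\frac12$-Lipschitz. The eigenvalues $\theta_i$ of $t\nabla f$ satisfy $|\theta_i|\le1/2$ and, by Weyl's inequality, $\sum_i|\theta_i|\le t\|\nabla f\|_*$. Hence, almost everywhere on $E$,

$$|\det\nabla\psi|\ge\prod_i(1-|\theta_i|)\ge e^{-2t\|\nabla f\|_*}\ge e^{-\nu}.$$

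On $E'=E\cap\{\|a\|\ge\sqrt n/2\}$ we have $\|\psi(a)\|\le(1-t/2)\|a\|$. The standard normal density $\phi$ therefore satisfies $\phi(\psi(a))\ge e^{tn/16}\phi(a)$ there. By the area formula,

$$1\ge\int_{E'}\phi(\psi(a))\,|\det\nabla\psi(a)|\,da\ge e^{tn/16-\nu}\int_{E'}\phi(a)\,da .$$

Adding $P(\chi_n^2<n/4)\le e^{-n/4}$ proves the lemma. ∎

*Step 1: the design.* By scaling, let $\sigma=1$. Let $c_1$ be a small absolute constant and $c_0=c_1/20$. Put

$$n=\Big\lfloor\frac{c_1H}{\log B}\Big\rfloor,\quad s=24\sqrt{\frac{BH}n},\quad\Lambda=e^{c_1H/K},\quad r=\Big\lceil\frac{6K}{c_1k}\Big\rceil .$$

For $c_1$ small enough, (4) implies that $d\ge100$, $k\le H\le d^{1/4}$, $\Lambda\ge(2H)^{20}$, and

$$\frac{c_1H}{2\log B}\le n\le n+2K\le\frac{2c_1H}{\log B}\le\frac H{16}.$$

Let $G_1$ and $G_2$ be independent standard Gaussian matrices of sizes $n\times d$ and $2K\times d$. Set

$$X_0=\begin{pmatrix}sG_1\\ s\Lambda G_2\end{pmatrix},\qquad X=WX_0 .$$

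Here $W$ is a $T\times(n+2K)$ matrix that is *regular*, meaning that its singular values lie in $[1/2,2]$. An isometry suffices for Theorem 3, and general $W$ is needed in I.6.

Let $W_1$ consist of the first $n$ columns of $W$, and let $\Pi$ consist of the first $n$ rows of $(W^\top W)^{-1}W^\top$. Then

$$\|\Pi\|\le2,\qquad\|W_1\|\le2,\qquad\Pi W_1=I_n,\qquad\Pi X=sG_1 .$$

*Step 2: sparse spans nearly miss the weaker factors.* We show that, with probability at least $1-2/d$, simultaneously for all regular $W$,

$$\|\Pi P_S\|_*\le2r-1\qquad\text{for all }|S|=K. \tag{12}$$

This is immediate if $r>K$, so assume $r\le K$.

With probability at least $1-1/d$, all columns of $G_1$ have squared norm at most $2n+6\log d\le8H$. Then $\|G_{1,S}\|\le\sqrt{8KH}\le H$.

Put $\varepsilon=\Lambda^{-1/2}$, so that $\varepsilon^r\le d^{-3}$. Fix $I\subset S$ with $|I|=r$, and condition on the columns of $G_2$ in $S\setminus I$. Their span has codimension at least $K$. The columns in $I$ thus all lie within $\varepsilon$ of it with probability at most $\varepsilon^{Kr}$. There are at most $(2d)^K$ pairs $(I,S)$. So with probability at least $1-1/d$, this happens for no pair.

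On this event, $G_{2,S}$ has fewer than $r$ singular values below $\varepsilon/\sqrt K$. Otherwise there is an $r$-dimensional subspace on which $\|G_{2,S}v\|\le\varepsilon\|v\|/\sqrt K$. In a basis matrix of this subspace, choose the $r$ rows $I$ with the largest absolute determinant. By Cramer's rule, the subspace has a basis $(v_i)_{i\in I}$ that equals the identity on $I$ and has all entries bounded by one in absolute value. Then $\|G_{2,S}v_i\|\le\varepsilon$ for each $i\in I$, which is the excluded event.

Consequently, for $v$ in a subspace of $\mathbb R^S$ of codimension less than $r$,

$$\|\Pi X_Sv\|\le sH\|v\|,\qquad\|X_Sv\|\ge\frac{s\sqrt\Lambda}{2\sqrt K}\|v\|\ge KsH\|v\| .$$

So $\Pi P_S$ has at most $r-1$ singular values above $1/K$, and each is at most $2$. Its rank is at most $K$, which proves (12).

*Step 3: the responses are nearly Gaussian.* We use a second moment calculation of the kind in Reeves et al. (2019). Take $k$ disjoint blocks of $\lfloor d/k\rfloor$ coordinates. Let $\beta$ have one entry $k^{-1/2}$ in each block, at independent uniform positions. Let $P_X$ be the resulting law of $y$ given $X$.

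For fixed regular $W$, the columns of $X$ are i.i.d. $N(0,\Omega)$ for a matrix $\Omega$. Since $1+4s^2\le4609B^2/c_1$,

$$\log\det(I+\Omega)\le(n+2K)\log(1+4s^2)+4K\log\Lambda\le H/4$$

for $c_1$ small enough. Put $\bar P=N(0,I+\Omega)$ and $\chi(X_0,W)=\int(dP_X/d\bar P)^2\,d\bar P$.

Let $(\beta',\xi')$ be an independent copy of $(\beta,\xi)$, and put $o=\langle\beta,\beta'\rangle\in[0,1]$. Condition on $\beta$ and $\beta'$, and work in an eigenbasis of $\Omega$ with eigenvalues $\Omega_i$. The coordinate pairs of $(X\beta+\xi,\,X\beta'+\xi')$ are independent and bivariate normal, with variances $1+\Omega_i$ and correlations $\rho_i=o\,\Omega_i/(1+\Omega_i)$.

The standard bivariate normal density $\phi_\rho$ satisfies $\int\phi_\rho(x,x)/\phi(x)\,dx=1/(1-\rho)$. By convexity in $o$, $-\log(1-\rho_i)\le o\log(1+\Omega_i)$. Also, $ko$ is binomial with parameters $k$ and $1/\lfloor d/k\rfloor$. Hence

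$$\mathrm E_{X_0}\chi=\mathrm E\prod_i\frac1{1-\rho_i}\le\mathrm Ee^{oH/4}\le\exp\Big(\frac{k\,d^{1/4}}{\lfloor d/k\rfloor}\Big)\le e^{2d^{-1/4}}\le2. \tag{13}$$

By Markov's inequality and Step 2, we can fix $X_0$ such that (12) holds and $\chi\le4$.

*Step 4: the volume argument.* Fix the seed and let $F(y)=X\widehat\beta$. Define

$$\mathcal E=\Big\{y:\ F(y)\in\bigcup_{|S|=K}V_S,\ \ \|\Pi(F(y)-y)\|\le s\sqrt n/4\Big\}.$$

We have $\|\Pi\xi\|\le4\sqrt n$ with probability at least $1-e^{-n/2}$. Also $2\sqrt{BH}+4\sqrt n\le6\sqrt{BH}=s\sqrt n/4$. So the probability in (5), averaged over $\beta$, is at most $P_X(\mathcal E)+e^{-n/2}$.

Under $\bar P$ we can write $y=sW_1a+b$, with $a\sim N(0,I_n)$ independent of $b$. For fixed $b$ put

$$f(a)=s^{-1}\Pi\{F(sW_1a+b)-b\}.$$

This map is $4L$-Lipschitz, and $f(a)-a=s^{-1}\Pi(F(y)-y)$.

The derivative of a Lipschitz map vanishes almost everywhere on its zero set. Apply this to $a\mapsto(I-P_S)F(sW_1a+b)$. Almost everywhere on the set where $F(y)\in V_S$, the Jacobian $\nabla f$ is then $\Pi P_S$ times a matrix of norm at most $2L$. Since $\|\Pi P_S\|_*\le2r$, we get $\|\nabla f\|_*\le4Lr$ there.

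Lemma 2 with $L'=4L$ and $\nu=r$, integrated over $b$, gives

$$\bar P(\mathcal E)\le2\exp\{r-n/(128L)\}. \tag{14}$$

By the Cauchy–Schwarz inequality, $P_X(\mathcal E)\le\{\chi\,\bar P(\mathcal E)\}^{1/2}$. Averaged over $\beta$ and the seed, the probability in (5) is therefore at most $4\exp\{r/2-n/(256L)\}$. Some $\beta$ does no better than the average. Since $r\le7K/(c_1k)$ and $n\ge c_1H/(2\log B)$, this proves (5). ∎

### I.5 Proof of Theorem 4

*Part 1.* Take $J=\lfloor\log_{16}(B/1072)\rfloor$. For $C$ large we have $1\le(\log B)/6\le J\le\log d$ and $H\ge3$. By (9),

$$P(\omega\le18\sigma^2H)\ge1-2e^{-H}\ge3/4. \tag{15}$$

On this event, Theorem 2 applies with $R\le134H/J$. By Markov's inequality over the seed, the squared error exceeds $B\sigma^2H$ with probability at most $1/8$.

If $\|\widehat\beta\|_0>K$, then $N-1\ge\lfloor K/k\rfloor\ge K/(2k)$. This has probability at most

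$$\frac{2kR}{KL}\le\frac{1608\,kH}{KL\log B}\le\frac18$$

for $C$ large. The three failure probabilities sum to at most $1/2$.

*Part 2.* Take $c\le\min\{c_0,\,1/(2C_0^2)\}$ and put $x=H/(L\log B)$. Then $x\ge K/(ck)\ge1/c$. The bound (5) is at most $C_0e^{-x/(2C_0)}$, which is below $1/2$ for $c$ small. ∎

### I.6 Proof of Theorem 5

*Part 1.* Theorem 2 holds for every realization of the data, so it suffices to verify (15). Each space $V_S+\mathbb R\mu$ lies in the span of the columns in $S\cup\operatorname{supp}\beta$. There are at most $e^H$ such sets, each of size at most $2k$.

Fix one of them. Whiten the corresponding coordinates of $x_t$, dropping directions of zero variance, and call the result $\tilde x_t$. Put $\Gamma=\sum_t\tilde x_t\tilde x_t^\top$ and $q=\sum_t\tilde x_t\xi_t$. The projection of $\xi$ on the span of these columns has squared norm $q^\top\Gamma^{-1}q$.

For a unit vector $v$, the variable $v^\top\Gamma v$ is a Gaussian quadratic form whose eigenvalues lie in $[0,\kappa]$ and sum to $T$. The Hanson–Wright inequality gives $P(|v^\top\Gamma v-T|>T/4)\le2e^{-c'T/\kappa}$ for an absolute constant $c'$. Apply this on a $1/4$-net of size at most $9^{2k}$ (Vershynin, 2018). For $T\ge C\kappa H$, with probability at least $1-e^{-H}$, all the sets satisfy

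$$\tfrac12TI\preceq\Gamma\preceq\tfrac32TI .$$

The vectors $\tilde x_t$ are predictable, and $\xi_t$ is conditionally $N(0,\sigma^2)$. By Theorem 1 of Abbasi-Yadkori et al. (2011), with probability at least $1-\delta$,

$$q^\top(\Gamma+TI)^{-1}q\le\sigma^2\{\log\det(I+\Gamma/T)+2\log(1/\delta)\}.$$

Take $\delta=e^{-2H}$ and a union bound over the sets. Since $\Gamma+TI\preceq3\Gamma$, we obtain $\omega\le3\sigma^2(2k+4H)\le18\sigma^2H$ with probability at least $1-2e^{-H}$.

*Part 2.* Let $\sigma=1$, keep the notation of I.4, and take $\Sigma=(X_0^\top X_0+\eta^2I_d)/T$ with $\eta>0$. Then $X$ is independent of $\xi$ and can be represented as $WX_0+\eta W'$, where $W$ and $W'$ have independent $N(0,1/T)$ entries.

We have $T\ge16(n+2K)$. The standard bound on the extreme singular values of a Gaussian matrix (Vershynin, 2018) shows that $W$ is regular with probability at least $1-2e^{-T/32}\ge1-2e^{-n/2}$.

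By (13), Fubini's theorem and Markov's inequality, we can fix $X_0$ with three properties:

- the event of Step 2 holds;
- every $K$ columns of $X_0$ are linearly independent;
- $\mathrm E_W[\chi(X_0,W)\mathbf 1\{W\text{ regular}\}]\le4$.

This choice does not depend on $W$, so $\Sigma$ is deterministic.

Let $\eta\to0$ with $W$ regular. The projections $P_S$ converge, because the limiting columns are independent. Hence $\max_{|S|=K}\|\Pi P_S\|_*\le2r$ eventually. The law of $y$ given $X$ also converges in total variation to its value at $\eta=0$. By dominated convergence, we can fix $\eta>0$ such that the probability of violating this norm bound, plus the expected total variation error, is at most $e^{-n/2}$. This $\eta$ does not depend on the estimator.

Step 4 used only $\|\Pi P_S\|_*\le2r$, so (14) holds conditionally on $W$, $W'$ and the seed. Apply the Cauchy–Schwarz inequality and average. The probability in (5), averaged over $\beta$, is at most

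$$2\sqrt2\,\exp\{r/2-n/(256L)\}+4e^{-n/2}\le7\exp\{r/2-n/(256L)\}.$$

The distribution of $\beta$ does not depend on $X$, so some fixed $\beta$ satisfies (5). The remaining claims follow as in I.5. ∎
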